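# The optimal receiver for learning displacement processes with two-mode squeezed light

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-mode squeezed light read out by Bell measurements has produced a large experimental advantage in learning random displacement processes. The lower bounds that certify this advantage concern schemes without entanglement, and leave open how much more the same light can reveal. Here we determine the exact exponential rate, in the number of modes, of the worst-case sample complexity of learning the characteristic function. The result covers every symmetric entangled two-mode squeezed source, pure or noisy, and all adaptive receivers that measure one sample at a time. The Bell measurement is never optimal: first counting the total number of memory photons lowers the rate at every resolution. For pure light, the optimal rate tends to half the Bell rate as the resolution grows. At coarse resolution, receivers that measure each time bin separately need exponentially more samples than the optimum. For a Gaussian model of the light used in the experiment, however, no receiver can lower the rate by as much as 4%.

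---

How quickly an optical experiment learns about a fluctuating signal depends on the light it sends and on the measurement it makes. When the number of samples grows exponentially with the size of the signal, either choice can decide whether the experiment is feasible.

Oh *et al.* [1] showed that entanglement with a memory sharply reduces the cost of learning an $n$-mode random displacement channel. Liu *et al.* [2] extended the entanglement-free lower bound to multi-time processes and demonstrated the advantage on more than 100 temporal modes. Both works pair two-mode squeezing with Bell measurements, as do later protocols for classical fields and stationary signals [3, 4]. At finite squeezing the cost of this scheme is still exponential in $n$. Sharp limits on unrestricted sensors are known for one mode and a prescribed Fourier component [5]; see also Ref. [6]. In particular, Polloreno and Smith [5] halve the exponent for vacuum probes by changing the receiver, provided that only one quadrature is displaced. To our knowledge, neither an improvement on the Bell exponent nor a matching lower bound was known for the many-mode task with a squeezed source.

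In this work we fix the source and optimize the receiver. We find the exact exponent, construct receivers that attain it, and show that attaining it at coarse resolution requires coherence between time bins. Formal statements and proofs are in the Supplementary Material.

*Context.*—In each sample, a process displaces $n$ time bins by a vector $\alpha\in\mathbb C^n$ drawn from an arbitrary unknown distribution. After the measurements, the learner receives a query $\beta$ with $|\beta|^2\le\kappa n$, where $\kappa>0$ sets the resolution. It must estimate $\lambda(\beta)=\mathbb E\,e^{\alpha^\dagger\beta-\beta^\dagger\alpha}$ to within $\epsilon\le1/4$, with probability at least $2/3$.

Each bin is probed by one half of a symmetric two-mode squeezed Gaussian state. The other half is the memory. The squeezed and antisqueezed variances, in vacuum units, are $\nu<1$ and $\nu_+\ge1/\nu$. We use the abbreviations

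$$
\begin{gathered}
b=\frac{\nu_++\nu}{2},\qquad c=\frac{\nu_+-\nu}{2},\qquad q=\frac{b-1}{b+1},\qquad \tau=\frac{c}{\sqrt{b^2-1}},\\
y=b(1-\tau^2),\qquad \nu_x=\frac{(1+\tau^2)(1+x^2)-4\tau x}{2(1-x^2)} .
\end{gathered}\tag{1}
$$

Pure light has $\tau=1$ and $y=0$. Bell measurements solve the task with $\Theta(\epsilon^{-2}e^{2\nu\kappa n})$ samples.

*Learning with a photon count.*—Suppose that the receiver first measures the total photon number $j$ of the memory, without absorbing the photons or learning which bins hold them. It then makes the usual Bell measurement and weights the outcome by $s^j$ for a suitable $s>1$. We call this the counted Bell receiver. Total-number measurements are a known way to concentrate entanglement [7], and the weight resembles noiseless amplification [8]. All samples, including those with small weight, count toward the cost.

Large values of $j$ are rare, but they preserve finer fringes. Balancing these two effects gives the exponent per mode (Theorem 1)

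$$
E_{\rm cB}(\kappa)=\min_{\sqrt q\le x<q^{1/4}}\left[(y+2\nu_x)\kappa+\ln\frac{(1-x^2)^2}{(1-q)(1-x^4/q)}\right].\tag{2}
$$

The choice $x=\sqrt q$ reproduces $2\nu\kappa$. Raising $x$ gains at first order and costs only at second order. Hence $E_{\rm cB}(\kappa)<2\nu\kappa$ for every $\kappa>0$.

*Optimal sample complexity.*—Our main result (Theorems 2 and 3) allows any joint measurement on the $2n$ modes of a sample, chosen using the outcomes of earlier samples. The smallest sufficient number of samples is $\epsilon^{-2}e^{nE(\kappa)+o(n)}$, where

$$
E(\kappa)=\sup_{\substack{1<s<q^{-1/2}\\ \mu\ge-\tau^2(s-1)/(s+1)}}\left[(y-\mu)\kappa+\ln\frac{e\kappa\,(1-qs^2)}{(1-q)\,C(\mu,s)}\right],\tag{3}
$$

$$
C(\mu,s)=\max_{0\le x\le s^{-1/2}}\frac{(1-sx^2)^2}{(1-x^2)^2(\mu+2\nu_x)}.\tag{4}
$$

For $\kappa\le1/(2\nu)$, a range that contains the experiment [2], we have $E=E_{\rm cB}$. The counted Bell receiver is then optimal up to a factor $O(n^{3/2})$. For example, pure light with $\nu=1/3$ gives $E(1)\approx0.598$, against $0.667$ for Bell measurements.

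At large $\kappa$ we attain Eq. (3) with a different receiver. It projects a finite fraction of all the memory photons into one randomly chosen collective mode. In this regime

$$
E(\kappa)=Q\kappa+O(1),\qquad Q=b-\frac{c^2}{\sqrt{b^2-1}}.\tag{5}
$$

Pure light has $Q=\nu$. To leading order in the exponent, the best receiver thus needs the square root of the number of Bell samples. The Bell scheme would need 3 dB more squeezing to match it.

*Coherence across time bins.*—The receiver of Ref. [2] measures each bin as it arrives. For small $\kappa$, every receiver of that kind has exponent at least $2\nu\kappa-O(\kappa^3)$, even with non-Gaussian measurements and feed-forward (Theorem 4). In contrast,

$$
E(\kappa)=2\nu\kappa-\frac{(1-\nu^2)^2}{4(b^2-1)}\,\kappa^2+O(\kappa^3).\tag{6}
$$

The two classes are therefore exponentially separated at every sufficiently small fixed $\kappa$. One quantum register between bins is enough to close the gap. The receiver adds each memory mode's photon number coherently to the register, Bell-measures the bin, and reads the register at the end of the sample.

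At the other extreme, a receiver could store all samples until the query arrives. Its optimal exponent is exactly $Q\kappa$ (Theorem 5), which limits every possible improvement with a given source:

| Source | $\nu$ | $\nu_+$ | Bell rate $2\nu$ | Limit $Q$ |
|---|---|---|---|---|
| Pure | 1/3 | 3 | 0.667 | 0.333 |
| Pure state after 20% loss | 1/3 | 5 | 0.667 | 0.464 |
| Levels quoted in Ref. [2] | −4.78 dB | +17 dB | 0.665 | 0.642 |

The last row models the light as Gaussian and attributes all loss and noise to the source.

*Outlook.*—For Bell measurements only the squeezed variance matters, whereas for optimal receivers purity matters too. In the Gaussian model, the experiment [2] is already close to the best exponent that its light permits. Larger gains need purer light and finer resolution, and polynomial prefactors can offset them at moderate $n$. Our lower bounds use wide displacement distributions and allow no change to the probes before the process. The optimal exponent for processes of bounded power remains open, as does the exact bin-by-bin exponent.

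---

# Supplementary Material

## I. Preliminaries

Throughout, $0<\nu<1$, $\nu\nu_+\ge1$, $\kappa>0$ and $0<\epsilon\le1/4$. Implied constants never depend on $n$ or $\epsilon$. In expansions in $\kappa$, they depend only on the source.

Write $e_\beta(\alpha)=e^{\alpha^\dagger\beta-\beta^\dagger\alpha}$. The displacement operators satisfy $D(\alpha)^\dagger D(\beta)D(\alpha)=e_\beta(\alpha)D(\beta)$.

**Definition 1 (Source and sample).** The source is the state $\rho$ of $n$ probe modes $A$ and $n$ memory modes $B$ with

$$
\operatorname{Tr}[\rho\,D(\beta)\otimes D(\bar\xi)]=\exp\left[-\tfrac b2(|\beta|^2+|\xi|^2)+c\operatorname{Re}\xi^\dagger\beta\right].
$$

A sample is a copy of $\Lambda(\rho)=\mathbb E_\alpha D_A(\alpha)\rho D_A(\alpha)^\dagger$.

**Definition 2 (Sample complexity).** A receiver succeeds if, for every distribution of $\alpha$ and every $|\beta|^2\le\kappa n$, its estimate is within $\epsilon$ of $\lambda(\beta)$ with probability at least $2/3$. The least number of samples with which a receiver succeeds is denoted by:

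- $N_*$, when each sample is measured by an arbitrary POVM, chosen adaptively, before $\beta$ is revealed;
- $N_{\rm bin}$, when in addition the $n$ probe–memory pairs are measured one after another, with only classical information passed between them;
- $N_{\rm all}$, when all samples may be measured jointly with $\beta$ known.

Let $\hat J$ be the total photon number of $B$. Let $\Pi_j$ be its eigenprojectors, which have rank $d_j=\binom{j+n-1}{j}$. The memory marginal of every sample is $\omega=(1-q)^nq^{\hat J}$, so $j$ has probability $p_j=d_j(1-q)^nq^j$.

For $0\le x<1$ put $|v_x\rangle=\big(\sum_kx^k|k,k\rangle\big)^{\otimes n}$. The characteristic function of two-mode squeezed vacuum gives

$$
\langle v_x|e^{-i\phi\hat J}[D(\beta)\otimes D(\bar\xi)]e^{i\phi\hat J}|v_x\rangle
=\frac{1}{(1-x^2)^{n}}\exp\left[-\frac{(1+x^2)(|\beta|^2+|\xi|^2)-4x\operatorname{Re}(e^{-i\phi}\xi^\dagger\beta)}{2(1-x^2)}\right].\tag{S1}
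$$

At $\phi=0$ the left side equals $\operatorname{Tr}[x^{\hat J}D(-\bar\beta)x^{\hat J}D(\bar\xi)]$. Setting $x=x_0:=\sqrt q$ and comparing characteristic functions, we find

$$
\operatorname{Tr}_A[D_A(\beta)\Lambda(\rho)]=\lambda(\beta)\,e^{-y|\beta|^2/2}\,\omega^{1/2}D(-\tau\bar\beta)\,\omega^{1/2}.\tag{S2}
$$

Accordingly, define $W(\beta)=D(\beta)\otimes D(\tau\bar\beta)$. By Eq. (S1), $\langle v_x|W(\beta)|v_x\rangle=(1-x^2)^{-n}e^{-\nu_x|\beta|^2}$.

For trace-class $X$, the orthogonality relation for displacements gives the weak identity

$$
\int\frac{d^{2n}\zeta}{\pi^n}\,e_\beta(\zeta)\,D_A(\zeta)^\dagger XD_A(\zeta)=D(-\beta)\otimes\operatorname{Tr}_A[D_A(\beta)X].\tag{S3}
$$

The assumptions on the source imply $0<x_0<\tau\le1$. With $R(x)=(\tau-x)(1-\tau x)$, direct calculation gives

$$
\begin{gathered}
y+2\nu_{x_0}=2\nu,\qquad \frac{R(x_0)}{1-q}=\frac{1-\nu^2}{2\sqrt{b^2-1}},\\
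\nu_x=\frac{1+\tau^2}{2}-\tau x-\frac{xR}{1-x^2},\qquad \frac{d\nu_x}{dx}=-\frac{2R}{(1-x^2)^2}.
\end{gathered}\tag{S4}
$$

For $s>1$ we always write $t=(s-1)/(s+1)$. If $0\le x\le s^{-1/2}$, then

$$
2\nu_x-\tau^2t\ \ge\ 2\nu_x-\tau^2\frac{1-x^2}{1+x^2}=\frac{(1+x^2-2\tau x)^2}{1-x^4}>0.\tag{S5}
$$

In particular, the denominator in Eq. (4) is positive.

## II. Learning with a photon count

### A. A family of unbiased estimators

Fix a nonzero vector $v$ on $AB$, which we call the seed. Write $\Pi_jv=\sqrt{w_j}\,u_j$, where $u_j$ is a unit vector with $j$ memory photons. For $U\in\mathrm U(n)$, let $\hat U$ apply the interferometer $U$ to $A$ and $\bar U$ to $B$. Consider the measurement with outcomes $(j,U,\zeta)$ and elements

$$
d_j\,D_A(\zeta)\hat U|u_j\rangle\langle u_j|\hat U^\dagger D_A(\zeta)^\dagger\,\frac{d^{2n}\zeta}{\pi^n}\,dU,\tag{S6}
$$

where $dU$ is Haar measure. The $j$-photon subspace is irreducible under $\mathrm U(n)$. By Eq. (S3) at $\beta=0$ and Schur's lemma, the elements with a given $j$ integrate to $1\otimes\Pi_j$. So Eq. (S6) defines a POVM.

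By Eqs. (S2) and (S3), the pair $(j,U)$ has law $p_j\,dU$, and

$$
\mathbb E[e_\beta(\zeta)\mid j,U]=\lambda(\beta)\,e^{-y|\beta|^2/2}\,\overline{\langle u_j|W(U^\dagger\beta)|u_j\rangle}.
$$

Put $F(\beta)=\sum_j\langle v|\Pi_jW(\beta)\Pi_j|v\rangle$ and $G(\beta)=\int|F(U^\dagger\beta)|^2dU$. Whenever $G(\beta)>0$, the statistic

$$
\frac{w_j}{p_j}\,\frac{F(U^\dagger\beta)}{G(\beta)}\,e^{y|\beta|^2/2}\,e_\beta(\zeta)
$$

has mean $\lambda(\beta)$ and second absolute moment

$$
V(\beta)=\frac{e^{y|\beta|^2}}{G(\beta)}\sum_j\frac{w_j^2}{p_j}.\tag{S7}
$$

By Chebyshev's inequality, averaging it over $\lceil3V(\beta)/\epsilon^2\rceil$ samples answers the query $\beta$.

### B. The counted Bell receiver

**Theorem 1.** *The counted Bell receiver succeeds with $O(n\epsilon^{-2}e^{nE_{\rm cB}(\kappa)})$ samples. Moreover, $E_{\rm cB}(\kappa)<2\nu\kappa$, and $E_{\rm cB}$ has the expansion in Eq. (6) as $\kappa\to0$.*

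*Proof.* Take the seed $v_x$ with $x_0\le x<q^{1/4}$. Each $u_j$ is then maximally entangled on the $j$-photon subspaces and invariant under $\hat U$. Thus Eq. (S6) is the projection $\Pi_j$ followed by a Bell measurement. Since $w_j=d_jx^{2j}$, the weight $w_j/p_j$ is proportional to $(x^2/q)^j$, and

$$
\sum_jw_j^2/p_j=[(1-q)(1-x^4/q)]^{-n}.
$$

Averaging Eq. (S1) over $\phi$ gives

$$
F(\beta)=\frac{e^{-\nu_x|\beta|^2}}{(1-x^2)^n}\,H\!\left(\frac{2\tau x|\beta|^2}{1-x^2}\right),\qquad
H(z)=\int_{-\pi}^{\pi}e^{-z(1-\cos\phi)}\frac{d\phi}{2\pi}\ge\frac1{6\sqrt{1+z}}.\tag{S8}
$$

The inequality follows by keeping only $|\phi|\le(1+z)^{-1/2}$. Here $G=F^2$. For the minimizing $x$ in Eq. (2), Eq. (S7) therefore gives $V=O(ne^{nE_{\rm cB}})$ on the whole query ball.

The logarithm in Eq. (2) equals

$$
-\ln\left[1-\frac{(x^2-q)^2}{q(1-x^2)^2}\right],
$$

which is positive except at $x_0$. By Eq. (S4), the objective in Eq. (2) at $x=x_0+\delta$ is

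$$
2\nu\kappa+\frac{4\delta^2-4R(x_0)\kappa\delta}{(1-q)^2}+O(\kappa\delta^2+\delta^3).
$$

This is below $2\nu\kappa$ for small $\delta>0$. As $\kappa\to0$, the minimizer is $\delta=R(x_0)\kappa/2+O(\kappa^2)$, which gives the expansion. ∎

## III. Lower bound on sample complexity

Denote the bracket in Eq. (3) by $\mathcal E(\kappa;\mu,s)$.

**Theorem 2.** *Fix $1<s<q^{-1/2}$ and $\mu\ge-\tau^2t$. There is a constant $c_1>0$ such that*

$$
N_*\ge c_1\,\epsilon^{-2}n^{-1/2}e^{n\mathcal E(\kappa;\mu,s)}.
$$

*This holds even if the queries are restricted to the shell $\kappa(n-1)\le|\beta|^2\le\kappa n$.*

### A. Hypothesis testing

We use the three-peak processes of Refs. [1, 2], with densities

$$
f_\gamma(\alpha)=f_0(\alpha)\,[1+3\epsilon\operatorname{Im}e_\gamma(\alpha)],\qquad f_0(\alpha)=(2\sigma^2/\pi)^ne^{-2\sigma^2|\alpha|^2}.
$$

At the query $\gamma\ne0$, the characteristic functions of $f_\gamma$ and $f_{-\gamma}$ differ in modulus by $3\epsilon(1-e^{-2|\gamma|^2/\sigma^2})$. This exceeds $2\epsilon$ for small $\sigma$. The records of a successful receiver under these two processes then have total variation distance at least $1/3$.

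We first simplify the samples. Let $\theta$ be the thermal state of $A$ with $1/(2\sigma^2)$ photons per mode, and set $\Omega=\theta\otimes\omega$. Define

$$
\rho_\gamma=\Omega^{1/2}\left[1+3\epsilon\,e^{-y|\gamma|^2/2}S_\gamma\right]\Omega^{1/2},\qquad S_\gamma=\frac{W(\gamma)-W(-\gamma)}{2i}.\tag{S9}
$$

This is a state, since $\|S_\gamma\|\le1$ and $\operatorname{Tr}\Omega S_\gamma=0$. For fixed $n$ and $\gamma$, its trace distance from a sample of $f_\gamma$ vanishes as $\sigma\to0$. By Eq. (S2), this follows once we show, for every trace-class $X$, that

$$
\left\|\int f_0(\alpha)e_\gamma(\alpha)D_A(\alpha)XD_A(\alpha)^\dagger d^{2n}\alpha-\theta^{1/2}D(\gamma)\theta^{1/2}\otimes\operatorname{Tr}_A[D_A(-\gamma)X]\right\|_1\to0.\tag{S10}
$$

Both terms are linear trace-norm contractions in $X$. It therefore suffices to take $X=|z\rangle\langle z|\otimes X_B$ with $|z\rangle$ coherent, since such operators span a dense subspace. Changing $z$ multiplies both terms by the same phase and translates $f_0$. A fixed translation changes $f_0$ by $o(1)$ in $L^1$, so we may take $z=0$.

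Antinormal ordering gives $e^{-|\gamma|^2/2}D(\gamma)=\pi^{-n}\int e_\gamma(\alpha)|\alpha\rangle\langle\alpha|\,d^{2n}\alpha$. Hence

$$
e^{-|\gamma|^2/2}\theta^{1/2}D(\gamma)\theta^{1/2}=\int f_0(\alpha)\,e_\gamma\big(\sqrt{1+2\sigma^2}\,\alpha\big)\,|\alpha\rangle\langle\alpha|\,d^{2n}\alpha .
$$

Removing the factor $\sqrt{1+2\sigma^2}$ costs $O(\sigma^2|\gamma|\,\mathbb E|\alpha|)\to0$ in trace norm. This proves Eq. (S10).

Now draw $\gamma$ from the shell with density proportional to $e^{(y-\mu)|\gamma|^2}$. By Stirling's formula, the normalization with respect to $d^{2n}\gamma/\pi^n$ is

$$
Z=\int_{\kappa(n-1)}^{\kappa n}e^{(y-\mu)r}\frac{r^{n-1}}{(n-1)!}\,dr\ \ge\ c_2\,n^{-1/2}\big(e\kappa\,e^{(y-\mu)\kappa}\big)^n
$$

for a constant $c_2>0$. Fix a successful receiver that uses $N$ samples. Let $P_\gamma$ be the law of its record on $\rho_\gamma^{\otimes N}$, so that $P_0$ corresponds to $\Omega$. Dominated convergence, the symmetry $\gamma\to-\gamma$ and the triangle inequality give $\mathbb E_\gamma\mathrm{TV}(P_0,P_\gamma)\ge1/6-o(1)$ as $\sigma\to0$. By Pinsker's inequality,

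$$
\mathbb E_\gamma\mathrm{KL}(P_0\|P_\gamma)\ge1/18-o(1).\tag{S11}
$$

For a POVM $M$ on one sample, write $\Omega^{1/2}M(do)\Omega^{1/2}=\varsigma_o\,P(do)$. Here $P$ is the outcome law on $\Omega$, and the $\varsigma_o$ are states with mean $\Omega$. The likelihood ratio of $\rho_\gamma$ to $\Omega$ at outcome $o$ is $1+u$, where

$$
u=3\epsilon\,e^{-y|\gamma|^2/2}\operatorname{Im}\operatorname{Tr}[\varsigma_oW(\gamma)],\qquad\mathbb E_ou=0,\qquad|u|\le3/4 .
$$

In this range $-\ln(1+u)\le-u+4u^2$. Define

$$
I_\mu(\varsigma)=\int\frac{d^{2n}\beta}{\pi^n}\,e^{-\mu|\beta|^2}\,|\operatorname{Tr}\varsigma W(\beta)|^2 .
$$

Suppose that $\mathbb E_oI_\mu(\varsigma_o)\le\Gamma^n$ for every permitted POVM and every $\sigma$. Under $P_0$, the adaptive choices of POVM are independent of $\gamma$. The chain rule then bounds the left side of Eq. (S11) by $36\epsilon^2N\Gamma^n/Z$. Letting $\sigma\to0$ gives

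$$
N\ \ge\ \frac{c_2}{648}\,\epsilon^{-2}n^{-1/2}\left(\frac{e\kappa\,e^{(y-\mu)\kappa}}{\Gamma}\right)^n.\tag{S12}
$$

We obtain $\Gamma$ from the following sharp inequality.

**Lemma 1.** *For $s>1$, $\mu\ge-\tau^2t$ and every state $\varsigma$ on $AB$,*

$$
I_\mu(\varsigma)\le C(\mu,s)^n\,\big(\operatorname{Tr}\varsigma s^{\hat J}\big)^2 .
$$

By Jensen's inequality,

$$
\mathbb E_o\big(\operatorname{Tr}\varsigma_os^{\hat J}\big)^2\le\operatorname{Tr}\omega s^{2\hat J}=\left(\frac{1-q}{1-qs^2}\right)^n.
$$

Thus we may take $\Gamma=C(\mu,s)(1-q)/(1-qs^2)$ in Eq. (S12). This proves Theorem 2, given Lemma 1.

The same test shows that $2\nu\kappa$ is the true exponent of plain Bell measurements, whatever the post-processing. Their outcome is $\alpha$ plus Gaussian noise of variance $\nu$. The likelihood ratio of $f_\gamma$ to $f_0$ is therefore $1+u$ with $|u|\le3\epsilon\,e^{-\nu|\gamma|^2/(1+2\sigma^2\nu)}$. Taking $|\gamma|^2=\kappa n$ gives $N\ge e^{2\nu\kappa n}/(648\epsilon^2)$, which matches the upper bound of Ref. [1].

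### B. The Gaussian stationary point

To prove Lemma 1, we first locate the state that will attain equality. For $0<x<\bar x:=\min(\tau,s^{-1/2})$, define

$$
m_s(x)=\frac{R(x)}{(s-1)x}-\frac{xR(x)}{1-x^2}-2\nu_x .\tag{S13}
$$

**Lemma 2.** *For $s>1$ and $\mu\ge-\tau^2t$, the equation $m_s(x)=\mu$ has exactly one solution in $(0,\bar x)$. The solution is continuous in $(\mu,s)$, and $m_s-\mu$ changes from positive to negative there.*

*Proof.* As $x\to0$, we have $m_s\to+\infty$. At $\bar x$ the first two terms of Eq. (S13) cancel, so $m_s(\bar x)<-\tau^2t$ by Eq. (S5). It now suffices to show that $m_s$ is convex. By Eq. (S4),

$$
m_s=\frac{R}{(s-1)x}+\tau x-\frac{(1-\tau)^2}{2(1-x)}-\frac{(1+\tau)^2}{2(1+x)},
$$

so

$$
m_s''=\frac{2\tau}{(s-1)x^3}-\frac{(1-\tau)^2}{(1-x)^3}-\frac{(1+\tau)^2}{(1+x)^3}.
$$

Since $sx^2<1$, the first term exceeds $2\tau/[x(1-x^2)]$. Since $x<\tau\le1$, we have $(1\pm\tau)^2/(1\pm x)^2\le\tau/x$. The two subtracted terms therefore total at most $2\tau/[x(1-x^2)]$. ∎

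### C. Proof of the sharp inequality

We write $I_\mu$ as a Brascamp–Lieb integral with a positive Gaussian kernel. We then use the principle that a stationary Gaussian maximizes such an integral [10, 11]. The precise result we need is a case of Theorem 1(i) of Chen, Dafnis and Paouris [9]:

> Let $X_1,\dots,X_4$ be centered, jointly Gaussian vectors with block covariance $(T_{ik})$. If $(T_{ik})\le\operatorname{diag}(2T_{11},\dots,2T_{44})$, then $\mathbb E\prod_ig_i(X_i)\le\prod_i[\mathbb E\,g_i(X_i)^2]^{1/2}$ for all nonnegative measurable $g_i$.

Since $\sqrt{I_\mu}$ is convex, it suffices to treat pure states $v=s^{-\hat J/2}h$ with $\|h\|<\infty$. Assume first that $\mu':=\mu+\tau^2t>0$, and let $x$ be the solution from Lemma 2.

*Positivity of the kernel.* Put $g=\tau\sqrt s/(1+s)$. Normal ordering both sides verifies that

$$
s^{-\hat J/2}W(\beta)s^{-\hat J/2}=e^{-\tau^2t|\beta|^2/2}\,T(\beta),\qquad T(\beta):=D(\beta)\otimes D(g\bar\beta)s^{-\hat J}D(g\bar\beta).
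$$

The single-mode form of this identity is also used in Ref. [5]. We have $\|T(\beta)\|\le1$ and $T(\beta)^\dagger=T(-\beta)$. Hence $I_\mu(v)=\mathcal Q(h,h,h,h)$ for the bounded form

$$
\mathcal Q(h_1,h_2,h_3,h_4)=\int\frac{d^{2n}\beta}{\pi^n}\,e^{-\mu'|\beta|^2}\langle h_1|T(\beta)|h_2\rangle\langle h_3|T(-\beta)|h_4\rangle .
$$

Write $\beta=(\xi+i\eta)/\sqrt2$ with $\xi,\eta\in\mathbb R^n$. In the position representation,

$$
\langle h_1|T(\beta)|h_2\rangle=\int\overline{h_1(a+\tfrac\xi2,r)}\;h_2(a-\tfrac\xi2,r')\,\mathcal M(r-g\xi,\,r'+g\xi)\,e^{i\eta\cdot(a-gr-gr')}\,da\,dr\,dr' .
$$

Here $\mathcal M$ is the Mehler kernel of $s^{-\hat J}$, a positive centered Gaussian. The variable $\eta$ enters only through the phase, so integrating over it in $\mathcal Q$ produces another positive Gaussian. Therefore

$$
\mathcal Q=c_3\int_{\mathbb R^{7n}}e^{-z^{\mathsf T}\mathsf Az/2}\;\overline{h_1(L_1z)}\,h_2(L_2z)\,\overline{h_3(L_3z)}\,h_4(L_4z)\,dz,\tag{S14}
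$$

where $c_3>0$, the matrix $\mathsf A$ is positive semidefinite, and the linear map $L=(L_1,\dots,L_4)$ is injective.

*Stationarity.* Put $h_0=s^{\hat J/2}v_x=v_{x\sqrt s}$. We claim that $\mathcal Q(h,h_0,h_0,h_0)$ is a constant multiple of $\langle h|h_0\rangle$. It suffices to check this for coherent states $h$.

In Bargmann variables $(z_A,z_B)$, the vector $v_x$ is $e^{xz_A\cdot z_B}$, and $W(\beta)v_x$ is

$$
\exp\left[xz_A\cdot z_B-\left(\tfrac{1+\tau^2}2-\tau x\right)|\beta|^2+(1-\tau x)\,\beta\cdot z_A+(\tau-x)\,\bar\beta\cdot z_B\right].
$$

We must integrate this against $e^{-(\mu+\nu_x)|\beta|^2}$ and then apply $s^{-\hat J/2}$. By Eqs. (S4) and (S13), the total coefficient of $-|\beta|^2$ is $R/[(s-1)x]>0$. The integral is thus proportional to $e^{sxz_A\cdot z_B}$. The operator $s^{-\hat J/2}$ replaces $z_B$ by $z_B/\sqrt s$, which gives $h_0$ and proves the claim.

The corresponding statement holds in the other three slots, because

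$$
\mathcal Q(h_1,h_2,h_3,h_4)=\mathcal Q(h_3,h_4,h_1,h_2)=\overline{\mathcal Q(h_2,h_1,h_4,h_3)}.
$$

*Maximality.* The wave function of $h_0$ is a positive centered Gaussian. Let $\Sigma$ be the covariance of the density $h_0^2/\|h_0\|^2$. Give $z$ the Gaussian law proportional to the integrand of Eq. (S14) with all $h_i=h_0$. Stationarity says exactly that each $X_i=L_iz$ has density $h_0^2/\|h_0\|^2$.

Put $\mathsf P=\operatorname{diag}(2\Sigma,2\Sigma,2\Sigma,2\Sigma)$. The inverse covariance of $z$ is $\mathsf A+L^{\mathsf T}\mathsf P^{-1}L$, so

$$
\operatorname{Cov}(Lz)\le L(L^{\mathsf T}\mathsf P^{-1}L)^{-1}L^{\mathsf T}\le\mathsf P .
$$

The quoted theorem applies with $g_i=|h|/h_0$. It gives

$$
I_\mu(v)\le\frac{\mathcal Q(h_0,h_0,h_0,h_0)}{\|h_0\|^4}\,\|h\|^4=\left[\frac{(1-sx^2)^2}{(1-x^2)^2(\mu+2\nu_x)}\right]^n\langle v|s^{\hat J}|v\rangle^2 .\tag{S15}
$$

Monotone convergence and the continuity in Lemma 2 extend Eq. (S15) to $\mu'=0$. This proves Lemma 1. ∎

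Applying Eq. (S15) to the vectors $v_{x'}$ also shows that the solution from Lemma 2 attains the maximum in Eq. (4).

## IV. Attaining the bound

**Theorem 3.** *For every $\kappa>0$, the supremum in Eq. (3) is attained and*

$$
N_*=\epsilon^{-2}e^{nE(\kappa)+o(n)}.
$$

*If $\kappa\le1/(2\nu)$, then $E(\kappa)=E_{\rm cB}(\kappa)$, and the counted Bell receiver is optimal up to a factor $O(n^{3/2})$. As $\kappa\to\infty$, $E(\kappa)=Q\kappa+O(1)$.*

### A. Choice of parameters

For $s>1$, let $x_*(s)$ solve $m_s(x)=-\tau^2t$. For $1<s<q^{-1/2}$ set

$$
x=\min\{\sqrt{qs},\,x_*(s)\},\qquad\mu=m_s(x),\qquad\kappa'=\frac1{\mu+2\nu_x},
$$

$$
k=\frac{qs^2}{1-qs^2}-\frac{sx^2}{1-sx^2},\qquad\kappa(s)=\kappa'+\frac{(1+s)^2}{s\tau^2}\,k .\tag{S16}
$$

By Lemma 2, these quantities are continuous in $s$. They satisfy $k\ge0$ and $\mu\ge-\tau^2t$, with equality in at least one of the two.

As $s\to1$ we have $m_s(\sqrt{qs})\to\infty$. So $k=0$ near $s=1$, and $\kappa(s)\to0$. As $s\to q^{-1/2}$, the product $sx^2\le sx_*(s)^2$ stays away from $1$, so $\kappa(s)\to\infty$. Every $\kappa>0$ therefore equals $\kappa(s)$ for some $s$. For that $s$, since $x$ attains Eq. (4),

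$$
\mathcal E(\kappa;\mu,s)=y\kappa+2\nu_x\kappa'+\tau^2t(\kappa-\kappa')+\ln\frac\kappa{\kappa'}+\ln\frac{(1-qs^2)(1-x^2)^2}{(1-q)(1-sx^2)^2}.\tag{S17}
$$

### B. The receiver at one query radius

We construct a seed with $V(\beta)\le n^{O(1)}e^{n\mathcal E}$ on the sphere $|\beta|^2=\kappa n$. If $k=0$, then $x^2=qs$ and $\kappa'=\kappa$. Equation (S17) is then the bracket in Eq. (2), and the seed $v_x$ works by Sec. II B.

Suppose that $k>0$, and put $K=\lfloor kn\rfloor$. Take the seed

$$
v=|\psi\rangle_{A_1}|K\rangle_{B_1}\otimes v_x^{(n-1)} .
$$

Here $v_x^{(n-1)}$ occupies the last $n-1$ pairs, and $\psi$ is the squeezed vacuum with

$$
|\langle\psi|D(\beta_1)|\psi\rangle|^2=e^{-(\operatorname{Re}\beta_1)^2/n-n(\operatorname{Im}\beta_1)^2}.
$$

We bound the two factors in Eq. (S7).

*The sum over counts.* Let $\pi_z(j)=d_j(1-z)^nz^j$ be the negative binomial law, and put $z_1=sx^2<z_2=qs^2$. Only counts of the form $j+K$ contribute, and $w_{j+K}\le d_jx^{2j}$. Hence

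$$
\sum_j\frac{w_j^2}{p_j}\le s^{2K}\left[\frac{1-qs^2}{(1-q)(1-sx^2)^2}\right]^n\sum_j\pi_{z_1}(j)\,r_j,\qquad r_j=\frac{\pi_{z_1}(j)}{\pi_{z_2}(j+K)}.\tag{S18}
$$

The ratio

$$
\frac{r_{j+1}}{r_j}=\frac{z_1}{z_2}\left[1+\frac{K(n-1)}{(j+1)(j+K+n)}\right]
$$

decreases in $j$. By the definition of $k$, it crosses $1$ at $j=nz_1/(1-z_1)+O(1)$. There, both $j$ and $j+K$ lie within $O(1)$ of the means of their respective laws. Both probabilities are then of order $n^{-1/2}$ by Stirling's formula. Thus $\max_jr_j=O(1)$, and the last sum in Eq. (S18) is $O(1)$.

*The spherical average.* The function $F$ is a product of three factors:

- the overlap $\langle\psi|D(\beta_1)|\psi\rangle$;
- the Laguerre function $e^{-X/2}L_K(X)$ at $X=\tau^2|\beta_1|^2$;
- the function in Eq. (S8) for the other $n-1$ modes.

For $\beta$ uniform on the sphere, $\beta_1$ has density $\frac{n-1}{\pi\kappa n}\big(1-\frac{|\beta_1|^2}{\kappa n}\big)^{n-2}$. Restrict $\beta_1$ to the disc of radius $n^{-1/2}$ about $\sqrt{(\kappa-\kappa')n}$. This event has probability at least $n^{-O(1)}(\kappa'/\kappa)^n$. On it, the first factor is bounded below by a positive constant, and the other modes have squared radius $\kappa'n+O(1)$.

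For the second factor we use the Plancherel–Rotach formula [12, Theorem 8.22.8(b)]. If $X=(4K+2)\cosh^2\varphi$ and $\varphi$ ranges over a compact subset of $(0,\infty)$, it gives

$$
e^{-X/2}|L_K(X)|=\Theta(K^{-1/2})\exp\left[(K+\tfrac12)(2\varphi-\sinh2\varphi)\right].
$$

On the disc, Eq. (S16) gives $X=K(1+s)^2/s+O(1)$, so $e^{2\varphi}=s+O(1/n)$. The square of the second factor is therefore $\Theta(n^{-1})\,s^{2K}e^{-\tau^2t(\kappa-\kappa')n}$. Altogether,

$$
G(\beta)\ge n^{-O(1)}\,s^{2K}\left[\frac{\kappa'}{\kappa}\,\frac{e^{-2\nu_x\kappa'-\tau^2t(\kappa-\kappa')}}{(1-x^2)^2}\right]^n.\tag{S19}
$$

Substituting Eqs. (S18) and (S19) into Eq. (S7) gives the exponent in Eq. (S17), as required.

The same seed and the same disc serve all radii $|\beta|^2=(\kappa+\delta)n$ with $|\delta|$ small. One replaces $(\kappa,\kappa')$ by $(\kappa+\delta,\kappa'+\delta)$ in Eq. (S19), and the polynomial factors are uniform in $\delta$. So, whether or not $k=0$, the exponent of our bound on $V$ is continuous in the radius.

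### C. Completing the proof

The receiver just constructed answers all queries in the shell of Theorem 2 with $\epsilon^{-2}e^{n\mathcal E+o(n)}$ samples. That theorem shows that no other pair $(\mu,s)$ has a larger value of $\mathcal E$. Hence Eq. (S17) equals $E(\kappa)$, and $N_*\ge c_1\epsilon^{-2}n^{-1/2}e^{nE(\kappa)}$.

Next, $E$ is nondecreasing. For $\mu\le0$, the function $\mathcal E$ increases with $\kappa$. For $\mu>0$, increase $\kappa$ while holding $\mu\kappa$ fixed. Then $\mathcal E$ does not decrease, because $y\ge0$ and $\mu C(\mu,s)$ is nondecreasing in $\mu$ by Eq. (4).

Fix $\delta>0$. Each $\kappa_1\in(0,\kappa]$ has a neighborhood of values of $|\beta|^2/n$ on which one receiver has exponent at most $E(\kappa_1)+\delta\le E(\kappa)+\delta$. A counted Bell receiver for a small $\kappa_1$ with $k=0$ covers a neighborhood of zero. Finitely many of these neighborhoods cover $[0,\kappa]$. Dividing the samples among the corresponding receivers gives

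$$
N_*\le n^{O(1)}\epsilon^{-2}e^{n(E(\kappa)+\delta)}.
$$

Since $\delta$ is arbitrary, the first statement follows.

Let $s_c$ be the smallest $s$ with $\sqrt{qs}=x_*(s)$. It exists by the endpoint behavior in Sec. IV A, and $k=0$ on $(1,s_c]$. At $s_c$ we have $\mu<0$ and $\nu_x\le\nu_{x_0}\le\nu$, so $\kappa(s_c)>1/(2\nu)$. Every $\kappa\le1/(2\nu)$ is therefore reached with $k=0$, which gives $E\ge E_{\rm cB}$. Theorems 1 and 2 give the reverse inequality and the factor $O(n^{3/2})$.

Finally, $\kappa\to\infty$ forces $s\to q^{-1/2}$. Then $x$, $1-sx^2$ and $\kappa'$ have finite positive limits, while Eq. (S16) gives $1-qs^2=\Theta(1/\kappa)$. The two logarithms in Eq. (S17) thus sum to $O(1)$. Also $t=b-\sqrt{b^2-1}+O(1/\kappa)$. Since

$$
Q=y+\tau^2\big(b-\sqrt{b^2-1}\big),\tag{S20}
$$

we obtain $E=Q\kappa+O(1)$. ∎

## V. Receivers with less or more coherence

### A. Bin-by-bin receivers

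**Theorem 4.** *There are constants $\kappa_0,c_4>0$, depending only on the source, such that for $\kappa\le\kappa_0$,*

$$
\liminf_{n\to\infty}\frac1n\ln(\epsilon^2N_{\rm bin})\ge2\nu\kappa-c_4\kappa^3 .
$$

*Proof.* Put $\mu=1/\kappa-2\nu_{x_0}$. We claim that, for $n=1$, every ensemble of states $\varsigma_o$ with mean memory marginal $\omega$ satisfies

$$
\mathbb E_oI_\mu(\varsigma_o)\le\kappa\,(1+c_4\kappa^3).\tag{S21}
$$

For a bin-by-bin receiver, the state $\varsigma_o$ of Sec. III A is a product over bins. Conditional on earlier outcomes, each factor has the one-mode thermal state as its mean memory marginal. Since $I_\mu$ is multiplicative, iterated conditioning allows $\Gamma=\kappa(1+c_4\kappa^3)$ in Eq. (S12). The theorem then follows from $y+2\nu_{x_0}=2\nu$.

To prove Eq. (S21), we apply Lemma 1 with a value of $s$ that depends on the outcome. For $x$ near $x_0$ and small $\kappa$, solving $m_s(x)=\mu$ for $s$ gives

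$$
s(x)=1+\frac{R/x}{\mu+2\nu_x+xR/(1-x^2)} .
$$

Put $\ell(x)=\ln s(x)$. The function $\ell/\kappa$ is smooth in $(x,\kappa)$ near $(x_0,0)$. At $\kappa=0$ it equals $R(x)/x$, whose derivative $\tau(1-x^{-2})$ is nonzero.

Lemma 1 reads $I_\mu(\varsigma_o)\le\Phi(x)\,Y_o(\ell(x))^2$, where

$$
\Phi(x)=C(\mu,s(x))\,\big(\operatorname{Tr}\omega\,s(x)^{\hat J}\big)^2,\qquad Y_o(\ell)=\frac{\operatorname{Tr}\varsigma_oe^{\ell\hat J}}{\operatorname{Tr}\omega e^{\ell\hat J}} .
$$

Applying it to the normalized $v_{x_0}$ shows that $\Phi(x)\ge\kappa=\Phi(x_0)$. By the explicit constant in Eq. (S15), $\Phi/\kappa$ is smooth near $(x_0,0)$ and equals $1$ at $\kappa=0$. Hence

$$
\Phi(x)/\kappa=1+O\big(\kappa(x-x_0)^2\big).
$$

Fix $\eta>0$ with $qe^{4\eta}<1$, and put $Z_o=\operatorname{Tr}\varsigma_oe^{\eta\hat J}\ge1$. Jensen's inequality gives $\mathbb EZ_o^4\le\operatorname{Tr}\omega e^{4\eta\hat J}<\infty$. For $\ell=O(\kappa)$, Taylor's theorem gives

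$$
Y_o(\ell)=1+\ell\Delta_o+\ell^2\Delta_o'+O(\kappa^3Z_o).
$$

The coefficients $\Delta_o$ and $\Delta_o'$ are $O(Z_o)$. Both have mean zero, because $\mathbb EY_o(\ell)=1$.

Write $\ell_0=\ell(x_0)$. If $|\Delta_o|\le\kappa^{-1/2}$, choose $x=x_0+O(\kappa|\Delta_o|)$ so that $\ell(x)=\ell_0-\ell_0^2\Delta_o/2$. This choice cancels the term $\ell_0^2\Delta_o^2$ in $Y_o^2$. Otherwise choose $x=x_0$, and use $\ell_0^2\Delta_o^2\le\ell_0^2\kappa\Delta_o^4$. In both cases,

$$
I_\mu(\varsigma_o)/\kappa\le1+2\ell_0\Delta_o+2\ell_0^2\Delta_o'+O(\kappa^3Z_o^4).
$$

Averaging over $o$ proves Eq. (S21). ∎

### B. Unrestricted receivers

**Theorem 5.** *For every $n$ and $\kappa$,*

$$
0.01\,\epsilon^{-2}e^{Q\kappa n}\le N_{\rm all}\le O\big(n\,\epsilon^{-2}e^{Q\kappa n}\big).
$$

*Proof.* For the lower bound, fix $|\gamma|^2=\kappa n$ and use the quantum $\chi^2$ method [13]. For any state $\varrho$ and bounded $X$, Hölder's inequality gives $\|\varrho^{1/2}X\varrho^{1/2}\|_1\le\|\varrho^{1/4}X\varrho^{1/4}\|_2$. With Eq. (S9) and $\operatorname{Tr}\Omega S_\gamma=0$, this yields

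$$
\|\rho_{\pm\gamma}^{\otimes N}-\Omega^{\otimes N}\|_1^2\le\left(1+9\epsilon^2e^{-y|\gamma|^2}\|\Omega^{1/4}S_\gamma\Omega^{1/4}\|_2^2\right)^N-1 .
$$

By the triangle inequality, the bound $\|\theta^{1/4}D(\gamma)\theta^{1/4}\|_2\le1$ and Eq. (S1),

$$
\|\Omega^{1/4}S_\gamma\Omega^{1/4}\|_2^2\le\|\omega^{1/4}D(\tau\bar\gamma)\omega^{1/4}\|_2^2=e^{-\tau^2(b-\sqrt{b^2-1})|\gamma|^2}.
$$

As in Sec. III A, success forces one of the two trace norms to be at least $1/3-o(1)$ as $\sigma\to0$. By Eq. (S20), $9\epsilon^2Ne^{-Q\kappa n}\ge\ln(10/9)$, which gives the lower bound.

For the upper bound, measure the unitary $D_A(\beta)$ by homodyne detection. Also count the photons $K$ in the single memory mode along $\bar\beta$. Multiply the observed eigenvalue of $D_A(\beta)$ by $a_K=\langle K|D(\tau|\beta|)|K\rangle$. By Eq. (S2), the product has mean $\lambda(\beta)e^{-y|\beta|^2/2}S$ and second absolute moment $S$, where

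$$
S=(1-q)\sum_Kq^Ka_K^2=e^{-\tau^2(b-\sqrt{b^2-1})|\beta|^2}\,H\big(\tau^2\sqrt{b^2-1}\,|\beta|^2\big).
$$

The last equality is the phase average of Eq. (S1) for one mode at $x=x_0$. After rescaling to remove the bias, the second moment is $e^{y|\beta|^2}/S=O(ne^{Q\kappa n})$. Chebyshev's inequality completes the proof. ∎
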